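# The Worst-Case Sampling and Distortion Tradeoff for Clocked Sensors on a Gauss–Markov Tree

Claude

*Autonomous unpublished manuscript*

## Abstract

Several sensors take noisy samples of correlated periodic Gaussian signals. A fusion center then reconstructs every signal, including remote ones that no sensor observes. For the sampling version of the Gaussian CEO problem, the optimal distortion is known at low and at high sampling rates. We determine it at all rates in a minimax sense, for a larger class of sources.

The signals have flat spectra on a common set of $N$ harmonics. Samples are taken at ticks of a clock that runs above the Nyquist rate, and the ticks are chosen jointly with full knowledge of the model. The worst case is taken over the harmonics, the clock, and the phase of each signal at each harmonic. Suppose that the covariance $\Lambda$ of the Fourier coefficients is Markov on a tree. This covers the CEO model, any two signals, and Markov chains. As $N\to\infty$, the minimax distortion of signal $i$ tends to the number $e_i$ determined by

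$$e_i=\big[(\Lambda^{-1}+\mathrm{Diag}(q))^{-1}\big]_{ii},\qquad \beta_i=q_i(\sigma_i^2+e_i).$$

Here $\beta_i$ is the sampling rate in units of the Landau rate, and $\sigma_i^2>0$ is the variance of the sampling noise. One strategy attains all these distortions at once.

The main step is the converse. It shows that on the worst bands no coordination between the sensors improves on the formula. It rests on a Harris inequality for $2\times2$ determinants, and it fails on these bands without the tree assumption. For identical CEO sensors we also find a threshold: equal sharing of the samples is optimal whenever the target distortion is at most the sampling noise variance, while above that level it is wasteful to spread them over very many sensors.

## 1. Introduction

A fusion center often needs a signal that it cannot measure. It receives samples of other signals that are correlated with the desired one. How many samples must each sensor supply, and how much is gained by choosing their times together?

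Mohammadi, Fallah and Marvasti [1] posed this problem for a remote bandpass signal with $N$ harmonics and $k$ corrupted copies. They found the optimum when the sensors take at most $N$ samples in total, and when every sensor samples above the Nyquist rate. At intermediate rates the known optimal strategies depend on arithmetic properties of the band, even for one signal [2]. We therefore ask which distortions can be guaranteed for every band of a given size. For clocked sensors and tree-structured sources with arbitrary phases, this question has an exact asymptotic answer at all rates.

### A. System model

Let $\mathcal L$ be a set of $N$ positive integers, called the *band*, and let $\omega=2\pi/T$. For $i=0,\dots,k$ and $t\in[0,T]$, put

$$S_i(t)=\frac1{\sqrt N}\sum_{\ell\in\mathcal L}\big[A_{i\ell}\cos(\ell\omega t+\theta_{i\ell})+B_{i\ell}\sin(\ell\omega t+\theta_{i\ell})\big].\tag{1}$$

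The $2N$ vectors $(A_{i\ell})_i$ and $(B_{i\ell})_i$ are independent $\mathcal N(0,\Lambda)$, where $\Lambda$ is positive definite. The phases $\theta_{i\ell}$ are deterministic and known. They describe an all-pass channel in front of each sensor.

Write $\Gamma=\Lambda^{-1}$, and join $i\ne j$ by an edge when $\Gamma_{ij}\ne0$. We call $\Lambda$ a *tree covariance* if this graph has no cycle.

In the *CEO model*, the coefficients of $S_0$ have variance one. Those of $S_i$, $i\ge1$, are obtained by adding independent perturbations of variance $\eta_i>0$. The graph is then a star. The model of [1] has equal $\eta_i$, zero phases, and an interval as its band. Its signals are $\sqrt N$ times ours, so its noise variances and distortions are $N$ times ours.

The sensors share a clock with $P$ ticks per period, where $P$ is odd and $P>2\max\mathcal L$. We call $(P,\mathcal L,\theta)$ a *configuration*. A *strategy* samples each $S_i$ at most $m_i$ times, at instants $aT/P$ with $a\in\mathbb Z_P$. Repetitions are allowed. The strategy may depend on all parameters of the model, but not on the sample values.

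Each sample of $S_i$ carries independent $\mathcal N(0,\sigma_i^2)$ noise, with $\sigma_i>0$. A remote signal has $m_i=0$. With $\hat S_i$ the conditional expectation of $S_i$ given all samples, the distortion is

$$\mathsf D_i=\frac1T\int_0^T\mathbb E\,|S_i(t)-\hat S_i(t)|^2\,dt.\tag{2}$$

The two criteria of [1] are $\mathsf D_{\mathsf a}=\mathsf D_0$ and $\mathsf D_{\mathsf b}=\sum_{i\ge1}\mathsf D_i$.

| Notation | Description |
|---|---|
| $N$, $d=2N$ | Number of harmonics, and real dimension of each signal |
| $P$ | Clock ticks per period |
| $\Lambda$, $\Gamma$ | Covariance of the coefficients, and its inverse |
| $m_i$, $\sigma_i^2$ | Sample budget and sampling noise variance of signal $i$ |
| $\beta_i$ | Sampling rate in units of the Landau rate $2N/T$ |
| $e_i^*$ | Limiting minimax distortion, defined by (3) |

*Table 1: Main parameters.*

### B. Related works

*Sampling one signal.* Landau [3] identified the least rate for stable sampling. Bownik and van Velthoven [4] obtained frame bounds near that rate which hold for every compact spectrum. Bartel [5] and Huang [6] determined, up to constant factors, the worst-case number of samples needed for nearly equal frame bounds. Mean square error is studied in [2, 7], and frames under random selection in [8]. These works have no separate budgets for different signals.

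*Experimental design.* Our sampling strategy is the regularized determinantal design of Dereziński, Liang and Mahoney [9], which builds on proportional volume sampling [10]. Theorem 1 adapts their calculation to several budgets and several distortions. For lower bounds, Mourtada [11] combined a leave-one-out identity with Jensen's inequality in random-design least squares. We also start from a leave-one-out identity. With several sensors, it leaves the correlations between their errors uncontrolled, and bounding these is the main difficulty.

*Remote source coding.* The rate region of the Gaussian CEO problem was found by Oohama [12] and by Prabhakaran, Tse and Ramchandran [13]. Tavildar, Viswanath and Wagner [14] treated Gauss–Markov trees with one distortion constraint. For other correlations, structured codes can beat random codes [15, 16]. We find a similar division for sampling, although no coding theorem enters the proofs.

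### C. Our contributions

**An exact tradeoff at all rates.** For every tree covariance we find the limit, as $N\to\infty$, of the optimal distortions on the worst configuration (Corollary 1). For a single signal the formula is the Marchenko–Pastur equation. The main new result is the converse for several signals (Theorem 2). It covers interleaved, simultaneous, periodic and all other clocked strategies. The configurations that prove it do not depend on the covariance, the rates or the noise levels.

**The CEO problem.** We obtain the minimax rate region in closed parametric form, and a threshold for how identical sensors should share their samples (Corollaries 2 and 3).

**The role of the tree.** For a source whose graph is a triangle, simultaneous uniform sampling beats the formula on the configurations of Theorem 2 (Proposition 1).

These are worst-case results, and they do not give the optimum for each individual band, such as the interval in [1]. The converse uses both the clock and the phases. Remark 1 replaces the phases by clock offsets. We do not prove an exact converse for unrestricted real sampling times, or for a common clock with zero phases.

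### D. Proof techniques

We first fix the strategy and let the harmonics form a Poisson process with random signs. The error covariance at a typical harmonic is then a random $(k+1)\times(k+1)$ matrix, which increases whenever another harmonic is added.

This monotonicity yields one inequality for each vertex of the tree and one for each edge. The vertex inequality expresses the sample budget. The edge inequality says that the errors of neighboring signals must remain correlated, and it follows from Theorem 4. A monotone iteration shows that the two families together force the claimed distortions.

The actual designer sees the band before choosing the strategy. To remove this advantage, we construct one deterministic band that behaves like a fresh random band against all strategies at once.

### E. Notation and organization

We write $A\preceq B$ if $B-A$ is positive semidefinite, $A^*$ for the conjugate transpose, and $\zeta=e^{2\pi\mathrm i/P}$. Section 2 states the results, Section 3 puts the problem in matrix form, and Section 4 gives the proofs. Appendix A contains two lemmas, and Appendix B the determinant inequality.

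## 2. Main Results

For rates $\beta_i\ge0$, consider the system

$$e_i=\big[(\Gamma+\mathrm{Diag}(q))^{-1}\big]_{ii},\qquad q_i(\sigma_i^2+e_i)=\beta_i,\qquad q_i\ge0.\tag{3}$$

By Lemma 2 it has a unique solution $(q^*,e^*)$, which is continuous in $\beta$.

**Theorem 1 (Achievability).** *Let $\Lambda$ be any positive definite covariance. Take any configuration and any budgets, and put $\beta_j=m_j/2N$. There is one strategy such that, for every $i$,*

$$\mathsf D_i\le e_i^*+\frac{\Lambda_{ii}}{\sqrt{2N}}\sum_{j=0}^k\big(1+\sqrt{\beta_j}\big).\tag{4}$$

**Theorem 2 (Converse for trees).** *Fix $k$ and $0<\rho<1/2$. Let $P=P_N$ be odd integers with $2N/P\to\rho$. For all large $N$ there is a configuration with this clock, $N$ harmonics and phases in $\{0,\pi\}$, such that the following holds. For every tree covariance $\Lambda$, all $\sigma_j>0$ and $\beta_j\ge0$, and every $i$,*

$$\liminf_{N\to\infty}\ \min\ \mathsf D_i\ \ge\ e_i^*-(k+1)\Lambda_{ii}\,\rho.\tag{5}$$

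*The minimum is over all clocked strategies with budgets $m_j=\lfloor2N\beta_j\rfloor$.*

Theorem 1 is proved in Section 4.1, and Theorem 2 in Sections 4.2 and 4.3.

**Corollary 1 (The minimax tradeoff).** *Let $\Lambda$ be a tree covariance and $m_j=\lfloor2N\beta_j\rfloor$. For all weights $w_i\ge0$,*

$$\lim_{N\to\infty}\ \sup_{(P,\mathcal L,\theta):\,|\mathcal L|=N}\ \ \min_{\text{clocked strategies}}\ \sum_iw_i\mathsf D_i=\sum_iw_ie_i^*.\tag{6}$$

**Proof.** Theorem 1 and the continuity of $e^*$ give the upper bound. For the lower bound, let $\rho\to0$ in Theorem 2. $\square$

**Remark 1.** Corollary 1 also holds with zero phases, as in [1], if the clocks are not synchronized. Let sensor $i$ use the instants $(a/P+\delta_i)T$, where $1,\delta_0,\dots,\delta_k$ are rationally independent. Allow every band for which the numbers $\pm\ell$ are distinct modulo $P$.

The offsets act as phases $2\pi\ell\delta_i$, so Theorem 1 applies with the same proof. Replacing $\ell$ by $\ell+bP$ changes only these phases. By Kronecker's theorem, they can be brought arbitrarily close to any prescribed values. There are finitely many strategies, and each distortion is continuous in the phases. Hence the lower bound in (6) also carries over.

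**Corollary 2 (Reconstruction in the CEO model).** *Let $\beta_0=0$. In the CEO model, the limit (6) for $\mathsf D_{\mathsf a}$ equals $D$ if and only if there are $u_i\in[0,1/\eta_i)$ such that*

$$\sum_{i=1}^ku_i=\frac1D-1,\qquad \beta_i=u_i\Big(\frac{\sigma_i^2}{v_i}+\eta_i+Dv_i\Big),\qquad v_i=1-\eta_iu_i.\tag{7}$$

*The limit for $\mathsf D_{\mathsf b}$ is then $\sum_{i\ge1}(\eta_iv_i+Dv_i^2)$.*

**Proof.** The matrix in (3) is the error covariance of $X\sim\mathcal N(0,\Lambda)$ when $X_i$ is observed in noise of variance $1/q_i$. Such an observation measures $X_0$ with precision $u_i=q_i/(1+\eta_iq_i)$. Thus $1/e_0=1+\sum u_i$ and $q_i=u_i/v_i$.

Given $X_0$ and the observations, $X_i$ has variance $\eta_iv_i$, and its mean depends on $X_0$ with coefficient $v_i$. Hence $e_i=\eta_iv_i+e_0v_i^2$. Substitution turns (3) into (7). $\square$

**Corollary 3 (Sharing the samples).** *In Corollary 2, let $\eta_i=\eta$ and $\sigma_i=\sigma$, and fix $0<D<1$.*

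1. *Suppose $D\le\sigma^2$. For every $k>\eta(1/D-1)$, equal rates minimize $\sum\beta_i$. As $k\to\infty$, the minimum decreases to*
$$\Big(\frac1D-1\Big)(\sigma^2+\eta+D).\tag{8}$$

2. *Suppose $D>\sigma^2$. For every $k$,*
$$\sum_i\beta_i\ge\Big(\frac1D-1\Big)\big(\eta+2\sigma\sqrt D\big).\tag{9}$$
*Equality holds exactly when the active sensors have equal rates and their number is $\eta(1/D-1)/(1-\sigma/\sqrt D)$. Equal sharing among $k\to\infty$ sensors costs (8), which is strictly larger than the right side of (9).*

**Proof.** By (7), $\sum\beta_i=\sum u_i\,\chi(v_i)$ with $\chi(v)=\sigma^2/v+\eta+Dv$. The second derivative of $u\,\chi(1-\eta u)$ is $2\eta(\sigma^2/v^3-D)$. If $D\le\sigma^2$, this is nonnegative and $\chi$ decreases on $(0,1]$, which proves the first part. If $D>\sigma^2$, then $\chi$ has its unique minimum $\eta+2\sigma\sqrt D$ at $v=\sigma/\sqrt D<1$, which proves the second. $\square$

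**Proposition 1 (A cycle breaks the converse).** *There are a positive definite $3\times3$ covariance, rates and noise levels with the following property. For every sufficiently small $\rho$ and suitable $P_N$, inequality (5) fails on the configurations constructed for Theorem 2.*

The proof is in Section 4.4. The proposition does not identify the minimax value for that covariance.

*Discussion 1.* At fixed rates, one strategy attains all the limiting minimax distortions of a tree source. In this sense the remote signal and the corrupted signals do not compete for sampling times. The best division of a total budget can still depend on the criterion, as observed in [1].

*Discussion 2.* Formula (3) also describes every individual band to within one Landau rate per sensor. For arbitrary real sampling times, the block of the precision matrix (11) at one frequency is at most $\Gamma+\mathrm{Diag}(\beta_j/\sigma_j^2)$. A principal block of an inverse dominates the inverse of that block, so

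$$\mathsf D_i\ge\big[(\Gamma+\mathrm{Diag}(\beta_j/\sigma_j^2))^{-1}\big]_{ii}.$$

Now raise every positive rate $\beta_j$ to $\beta_j+1$. Since $q_je_j<1$ by Fact (v) below, the new solution of (3) has $q_j\ge\beta_j/\sigma_j^2$. With $2N$ extra samples per sensor, Theorem 1 therefore matches the best unclocked strategy up to $O(N^{-1/2})$.

## 3. Problem Formulation

### 3.1 Matrix form of the distortion

A *tone* is a pair $z=(n,\varepsilon)$, where $n\in\mathbb Z_P$ and $\varepsilon\in\mathbb C^{k+1}$ has entries of modulus one. Fix $d=2N$ and a strategy that samples signal $i$ exactly $\nu_{ia}$ times at tick $a$.

Let $V_z$ be a matrix with one row per sample and one column per signal. The row of a sample of signal $i$ at tick $a$ has the entry $d^{-1/2}\varepsilon_i\zeta^{na}$ in column $i$, and zeros elsewhere.

For a finite list $\Xi$ of tones, possibly with repetitions, consider

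$$\mathbf Y=\sum_{z\in\Xi}V_z\mathbf X_z+\mathbf Z,\qquad \mathsf D_i(\Xi)=\frac1d\sum_{z\in\Xi}\mathrm{Var}(X_{z,i}\mid\mathbf Y).\tag{10}$$

The $\mathbf X_z$ are independent circular complex Gaussian vectors with covariance $\Lambda$. The independent noise $\mathbf Z$ has the diagonal covariance $C_{\mathbf Z}$ given by the $\sigma_i^2$. The normalization $d$ does not change with the length of the list.

A configuration gives the list of $d$ tones $(\pm\ell,(e^{\pm\mathrm i\theta_{i\ell}})_i)$. The corresponding complex signals $d^{-1/2}\sum\varepsilon_iX_{z,i}e^{\mathrm in\omega t}$, with $n=\pm\ell$, have the same covariance functions as (1). Gaussian estimation errors depend only on these functions. By Parseval's identity, (10) therefore agrees with (2).

**Lemma 1 (Gaussian estimation [17]).** *Let $\mathbf Y=A\mathbf X+\mathbf Z$, where $\mathbf X$ and $\mathbf Z$ are independent Gaussian vectors with invertible covariances. The covariance of $\mathbf X$ given $\mathbf Y$ is $(C_{\mathbf X}^{-1}+A^*C_{\mathbf Z}^{-1}A)^{-1}$.*

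Thus the coefficients in (10) have error covariance $H^{-1}$, where

$$H=\Gamma\otimes I+\bigoplus_i\sigma_i^{-2}\sum_a\nu_{ia}\mathbf w_{ia}\mathbf w_{ia}^*,\qquad \mathbf w_{ia}=d^{-1/2}\big(\overline{\varepsilon_i\zeta^{na}}\big)_{(n,\varepsilon)\in\Xi}.\tag{11}$$

If $\mathsf E_i$ is the $i$th diagonal block of $H^{-1}$, then $\mathsf D_i=\mathrm{Tr}\,\mathsf E_i/d$. The covariance of $\mathbf Y$ is

$$\Sigma(\Xi)=C_{\mathbf Z}+\sum_{z\in\Xi}V_z\Lambda V_z^*.$$

### 3.2 Some helpful facts

**(i)** One more jointly Gaussian scalar observation lowers $\mathsf D_i$ by at most $\Lambda_{ii}/d$. Indeed, it subtracts from $\mathsf E_i$ a positive semidefinite matrix of rank at most one, and $0\preceq\mathsf E_i\preceq\Lambda_{ii}I$ holds before and after.

**(ii)** Adding a tone raises $\mathsf D_i$ by an amount between $0$ and $(k+1)\Lambda_{ii}/d$. Revealing the $k+1$ coefficients of the new tone restores the old problem, so this follows from (i).

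**(iii)** Let $G=V_z^*\Sigma(\Xi)^{-1}V_z$, and let $\Xi'$ be $\Xi$ with $z$ appended. In the list $\Xi'$, the error covariance of $\mathbf X_z$ is $K=(\Gamma+G)^{-1}$. This is Lemma 1 with the other tones treated as noise. The matrix inversion lemma also gives

$$V_z^*\Sigma(\Xi')^{-1}V_z\Lambda=G(I+\Lambda G)^{-1}\Lambda=GK.$$

**(iv)** Suppose the elements of a finite set $\mathbb G$ occur in $\Xi$ with independent Poisson multiplicities of mean $d/|\mathbb G|$. For bounded $F$,

$$\mathbb E\sum_{z\in\Xi}F(z,\Xi\setminus z)=\frac d{|\mathbb G|}\sum_{z\in\mathbb G}\mathbb E\,F(z,\Xi),$$

where $\Xi\setminus z$ removes one copy. This is Mecke's formula. It follows from the identity $\mathbb E[\nu f(\nu-1)]=\lambda\,\mathbb Ef(\nu)$ for a Poisson variable $\nu$ of mean $\lambda$.

**(v)** Let $Q=\mathrm{Diag}(q)$ in (3). The numbers $q_ie_i$ are the diagonal entries of $Q^{1/2}(\Gamma+Q)^{-1}Q^{1/2}$. Its eigenvalues are $\mu/(1+\mu)$, where $\mu$ runs over the eigenvalues of $Q^{1/2}\Lambda Q^{1/2}$. In particular, $q_ie_i<1$.

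## 4. Proofs

### 4.1 Proof of Theorem 1

We use the determinantal reweighting of [9]. Write $q=q^*$ and $e=e^*$. First let the $\nu_{ia}$ be independent Poisson variables with means $d\sigma_i^2q_i/P$.

The $d$ frequencies are distinct modulo $P$, so $\sum_a\mathbf w_{ia}\mathbf w_{ia}^*=(P/d)I$. Hence $\mathbb EH=(\Gamma+Q)\otimes I$. A determinant is affine in the coefficient of a rank-one term. By independence, every fixed matrix $B$ satisfies

$$\mathbb E\det(H+B)=\det(\mathbb EH+B).\tag{12}$$

Reweight the law of $\nu$ by $\det H/\det\mathbb EH$, and write $\mathbb E'$ for the new expectation. Take $B$ in (12) to be $s$ times the projection onto the $i$th block. This gives

$$\mathbb E'\det(I+s\mathsf E_i)=(1+se_i)^d.$$

Comparing the coefficients of $s$ and $s^2$, we get

$$\mathbb E'\,\mathrm{Tr}\,\mathsf E_i=de_i,\qquad \mathrm{Var}'(\mathrm{Tr}\,\mathsf E_i)=\mathbb E'\,\mathrm{Tr}\,\mathsf E_i^2-de_i^2\le d\Lambda_{ii}^2.$$

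Next let $\nu_i=\sum_a\nu_{ia}$. For $s>0$, weighting by $s^{\nu_i}$ multiplies the Poisson means of sensor $i$ by $s$, up to a normalizing factor. So (12) gives

$$\mathbb E's^{\nu_i}=\exp\big(d\sigma_i^2q_i(s-1)\big)\,\big(1+(s-1)q_ie_i\big)^d.$$

Thus $\nu_i$ is distributed as the sum of independent Poisson and binomial variables. Its mean is $dq_i(\sigma_i^2+e_i)=m_i$, and its variance is at most $m_i$. By the Cauchy–Schwarz inequality, some outcome satisfies

$$\sum_j\frac{|\mathsf D_j-e_j|}{\Lambda_{jj}}+\frac1d\sum_j(\nu_j-m_j)_+\le\frac1{\sqrt d}\sum_j\big(1+\sqrt{\beta_j}\big).$$

Delete the samples that exceed the budgets. Fact (i) now gives (4) for every $i$. $\square$

### 4.2 A lower bound for Poisson tones

Let $\mathbb G=\mathbb Z_P\times\{\pm1\}^{k+1}$, regarded as a group of tones. The following bound has no error term.

**Theorem 3.** *Let $\Lambda$ be a tree covariance. Fix a clocked strategy with at most $d\beta_j$ samples of each signal $j$. If $\Xi$ is the Poisson list of Fact (iv), then $\mathbb E\,\mathsf D_i(\Xi)\ge e_i^*$ for every $i$.*

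**Proof.** Changing the sign of a whole signal affects neither the distortions nor $e^*$. Since the graph has no cycle, we may therefore assume that $\Gamma_{ij}=-J_{ij}<0$ on every edge.

**Step 1: the typical tone.** Let $o$ be the identity of $\mathbb G$, and put

$$R=\Sigma(\Xi)^{-1},\qquad G=V_o^*RV_o,\qquad K=(\Gamma+G)^{-1}.$$

These matrices are bounded. When a multiplicity in $\Xi$ increases, $G$ decreases and $K$ increases in the semidefinite order.

Translation by $z=(n,\varepsilon)$ multiplies every $V_{z'}$ on the left by the same diagonal unitary matrix, with entries $\varepsilon_i\zeta^{na}$. This matrix commutes with $C_{\mathbf Z}$, and the law of $\Xi$ is translation invariant. Hence $V_z^*RV_z$ has the same law as $G$ for every $z$. Taking $n=0$ gives

$$\mathrm{Diag}(\varepsilon)\,G\,\mathrm{Diag}(\varepsilon)\ \overset{\text{law}}{=}\ G\qquad\text{for all }\varepsilon\in\{\pm1\}^{k+1}.\tag{13}$$

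The symmetry $n\mapsto-n$ shows that $G$ has the same law as its complex conjugate. So $\mathbb EK$ is real and positive definite. Write

$$x_i=\mathbb EK_{ii},\qquad c_{ij}=\mathbb EK_{ij}.$$

By Facts (iii) and (iv), $x_i=\mathbb E\,\mathsf D_i(\Xi)$.

**Step 2: an inequality at each vertex.** Let $\Pi_i$ project onto the samples of signal $i$. Expanding $\mathrm{Tr}(\Pi_iR\Sigma)=\mathrm{Tr}\,\Pi_i$ gives

$$d\beta_i\ge\sigma_i^2\,\mathrm{Tr}(\Pi_iR)+\sum_{z\in\Xi}[V_z^*RV_z\Lambda]_{ii}.$$

By Facts (iii) and (iv), the last sum has expectation $d\gamma_i$, where

$$\gamma_i=\mathbb E[GK]_{ii}=1-\Gamma_{ii}x_i+\sum_{j\sim i}J_{ij}c_{ij}.\tag{14}$$

Here we used $GK=I-\Gamma K$.

Let $\mathbf 1_a$ be the indicator vector of the samples of signal $i$ at tick $a$. Averaging $[V_z^*RV_z]_{ii}$ over $z$ gives

$$\mathbb EG_{ii}=\frac1d\,\mathbb E\sum_a\mathbf 1_a^*R\mathbf 1_a.$$

Suppose the tick is used $\nu\ge1$ times. A vector supported on these $\nu$ coordinates and orthogonal to $\mathbf 1_a$ is an eigenvector of $R$ with eigenvalue $\sigma_i^{-2}$. The trace of $R$ over these coordinates is therefore

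$$\frac{\mathbf 1_a^*R\mathbf 1_a}{\nu}+\frac{\nu-1}{\sigma_i^2}.$$

This is at least $\mathbf 1_a^*R\mathbf 1_a$, because $R\preceq C_{\mathbf Z}^{-1}$. We conclude that

$$\beta_i\ge\sigma_i^2\,\mathbb EG_{ii}+\gamma_i.\tag{15}$$

We next bound $\gamma_i$ by $x_i\mathbb EG_{ii}$. Let $B$ consist of the off-diagonal entries of $G$ in row and column $i$, and put $A=\Gamma+G-B$. Flipping the $i$th sign in (13) fixes $A$ and sends $B$ to $-B$. Both $A+B$ and $A-B$ are positive definite, and

$$\mathrm{Tr}\big[B(A+B)^{-1}\big]-\mathrm{Tr}\big[B(A-B)^{-1}\big]=-2\,\mathrm{Tr}\big[B(A+B)^{-1}B(A-B)^{-1}\big]\le0.$$

Hence $\mathbb E\,\mathrm{Tr}(BK)\le0$. Since $\mathrm{Tr}(BK)=2\,\mathrm{Re}\sum_{j\ne i}G_{ij}K_{ji}$, we obtain

$$\gamma_i\le\mathbb E[G_{ii}K_{ii}]\le x_i\,\mathbb EG_{ii}.$$

The second inequality is Harris's inequality, that is, Theorem 4 for $\mathrm{Diag}(-G_{ii},K_{ii})$. With (15), this gives $\gamma_i\le\beta_ix_i/(\sigma_i^2+x_i)$. By (14),

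$$\psi_i(x_i)\ge1+\sum_{j\sim i}J_{ij}c_{ij},\qquad\text{where }\ \psi_i(x)=\Gamma_{ii}x+\frac{\beta_ix}{\sigma_i^2+x}.\tag{16}$$

**Step 3: an inequality on each edge.** Fix an edge $\{i,j\}$ and write $J=J_{ij}$. Let $M$ be the $2\times2$ block of $K$ on $\{i,j\}$.

Let $\Gamma'$ be $\Gamma$ with the two entries of this edge set to zero. Write the Schur complement of $\Gamma'+G$ onto $\{i,j\}$ as $\begin{pmatrix}\alpha&b\\ \bar b&\alpha'\end{pmatrix}$. Restoring the edge gives

$$M^{-1}=\begin{pmatrix}\alpha&b-J\\ \bar b-J&\alpha'\end{pmatrix}.$$

With $s=\mathrm{Re}\,b$ and $w=\alpha\alpha'-|b|^2-J^2$, it follows that

$$\det M=\frac1{w+2Js},\qquad \mathrm{Re}\,K_{ij}-J\det M=\frac{-s}{w+2Js}.\tag{17}$$

Deleting the edge separates $i$ from $j$, because the graph has no cycle. In (13), flip all signs on the component of $i$. Conjugation by these signs fixes $\Gamma'$. The flip therefore sends $b$ to $-b$ and fixes $\alpha$, $\alpha'$ and $w$.

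Both $w+2Js$ and $w-2Js$ are positive, since the flipped $G$ is also positive semidefinite. The average of the last expression in (17) over the two signs is

$$\frac{2Js^2}{w^2-4J^2s^2}\ge0.$$

Thus $c_{ij}\ge J\,\mathbb E\det M$. The matrix $M$ is nondecreasing in the independent multiplicities, so Theorem 4 gives

$$c_{ij}\ge J\det\mathbb EM=J(x_ix_j-c_{ij}^2)>0.$$

Let $\varphi(y)=(\sqrt{1+4y}-1)/2$, the inverse of $u\mapsto u+u^2$ on $[0,\infty)$. We have shown that

$$J_{ij}c_{ij}\ge\varphi(J_{ij}^2x_ix_j).\tag{18}$$

**Step 4: comparison with (3).** Each $\psi_i$ is an increasing bijection of $[0,\infty)$. Define a continuous, coordinatewise nondecreasing map by

$$\mathcal T(y)_i=\psi_i^{-1}\Big(1+\sum_{j\sim i}\varphi(J_{ij}^2y_iy_j)\Big).$$

By (16) and (18), $\mathcal T(x)\le x$. The iterates of $\mathcal T$ starting from $x$ therefore decrease to a fixed point $y\le x$. Moreover, $y_i\ge\psi_i^{-1}(1)>0$. It remains to show that $y=e^*$.

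On each edge put $c'_{ij}=\varphi(J_{ij}^2y_iy_j)/J_{ij}$. The definition of $\varphi$ gives

$$\Delta_{ij}:=y_iy_j-c_{ij}'^{\,2}=c'_{ij}/J_{ij}>0.$$

Let $p_i$ be the centered Gaussian density of variance $y_i$. Let $p_{ij}$ be the centered bivariate Gaussian density with variances $y_i,y_j$ and covariance $c'_{ij}$. The function

$$\prod_ip_i\prod_{\{i,j\}\text{ an edge}}\frac{p_{ij}}{p_ip_j}$$

is a Gaussian density with marginals $p_i$, as one sees by integrating out leaves. Its precision matrix has the entry $-c'_{ij}/\Delta_{ij}=-J_{ij}$ on each edge. Its diagonal entries are

$$\frac1{y_i}+\sum_{j\sim i}\Big(\frac{y_j}{\Delta_{ij}}-\frac1{y_i}\Big)=\frac{1+\sum_{j\sim i}J_{ij}c'_{ij}}{y_i}=\frac{\psi_i(y_i)}{y_i}=\Gamma_{ii}+\frac{\beta_i}{\sigma_i^2+y_i}.$$

So $y$ solves (3) with $q_i=\beta_i/(\sigma_i^2+y_i)$. By uniqueness $y=e^*$, and hence $x\ge e^*$. $\square$

### 4.3 Proof of Theorem 2

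**The configuration.** Choose $y_0$ so that $[0,y_0)$ has standard Gaussian measure $\rho$. Split this interval into subintervals $I_\varepsilon$ of equal Gaussian measure, indexed by $\varepsilon\in\{\pm1\}^{k+1}$. For a function $y:\mathbb Z_P\to\mathbb R$, define the list

$$\Xi_y=\{(n,\varepsilon):y(n)\in I_\varepsilon\}.$$

Let $g$ be the even function of Lemma 3. For large $N$, the list $\Xi_g$ is symmetric under $n\mapsto-n$ and omits $n=0$. Its length is $(\rho+o(1))P=d+o(d)$.

Add or remove $o(N)$ symmetric pairs to obtain a configuration with exactly $N$ harmonics. Its phases lie in $\{0,\pi\}$, and it does not depend on $\Lambda$, $\sigma$ or $\beta$. By Fact (ii), its distortions differ from $\mathsf D_i(\Xi_g)$ by $o(1)$, uniformly over strategies.

**Repeated samples.** Fix an integer $\bar\nu\ge1$. Given a strategy, delete all samples at pairs $(j,a)$ with $\nu_{ja}>\bar\nu$. There are at most $d\sum_j\beta_j/\bar\nu$ such pairs. The samples at one pair are equivalent to a single observation, their mean. By Fact (i), the deletion raises $\mathsf D_i$ by at most $\Lambda_{ii}\sum_j\beta_j/\bar\nu$.

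Since $\bar\nu$ is arbitrary, it suffices to prove (5) for strategies with all $\nu_{ja}\le\bar\nu$.

**Passing to a random list.** Let $f_j$ equal $\varepsilon_j$ on $I_\varepsilon$ and zero outside $[0,y_0)$. Put $F_j=\mathrm{Diag}(f_j(y(n)))$. Let $A_j$ be the circulant $P\times P$ matrix

$$A_j(n,n')=\frac1d\sum_a\nu_{ja}\zeta^{(n'-n)a}.$$

Its eigenvalues are $P\nu_{ja}/d$, so its norm is bounded independently of $N$ and of the strategy.

Give each unused frequency an independent, unobserved coefficient vector. Then (11) yields

$$\mathsf D_i(\Xi_y)=\frac1d\,\mathrm{Tr}\big(F_i^2\,[H_y^{-1}]_{ii}\big),\qquad H_y=\Gamma\otimes I_P+\bigoplus_j\sigma_j^{-2}F_jA_jF_j,$$

where $[\,\cdot\,]_{ii}$ is the $i$th diagonal block.

The spectrum of $H_y$ lies in a fixed compact subinterval of $(0,\infty)$. On this interval, $1/x$ is a uniform limit of polynomials. Each block of a fixed polynomial in $H_y$ is a fixed linear combination of products of the $F_j$ and $A_j$.

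Let $\xi(n)$, $n\in\mathbb Z_P$, be independent standard Gaussian variables. Lemma 3 now gives

$$\mathsf D_i(\Xi_g)=\mathbb E\,\mathsf D_i(\Xi_\xi)+o(1),\tag{19}$$

uniformly over strategies with all $\nu_{ja}\le\bar\nu$.

**Passing to the Poisson list.** In $\Xi_\xi$, each frequency is present independently with probability $\rho$ and has uniform signs. In the Poisson list $\Xi$, each frequency occurs a Poisson number of times with mean $\lambda=d/P\to\rho$, again with independent uniform signs.

Keep one randomly chosen tone at each occupied frequency of $\Xi$. The expected number of tones removed is

$$P(\lambda-1+e^{-\lambda})\le d\lambda/2.$$

Each frequency is now present with probability $1-e^{-\lambda}$, which is less than $\rho$ for large $N$. Adding tones independently at vacant frequencies produces the law of $\Xi_\xi$. By Fact (ii) and Theorem 3,

$$\mathbb E\,\mathsf D_i(\Xi_\xi)\ge e_i^*-(k+1)\Lambda_{ii}\lambda/2.$$

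Together with (19), this proves (5). $\square$

### 4.4 Proof of Proposition 1

Let $X_0,W,W'$ be independent with variances $1,\kappa,1$. Let $\Lambda$ be the covariance of

$$X_0,\qquad X_1=W,\qquad X_2=X_0+W+W'.$$

Its graph is a triangle. Take $\beta=(0,\tfrac13,\tfrac13)$ and $\sigma_j=1$.

In (3) we have $\sum q_je_j\le2/3$. By Fact (v), all eigenvalues of $Q^{1/2}\Lambda Q^{1/2}$ are then at most $2$. In particular, $q_2\le2/\kappa$. Revealing $W$ and $W'$ can only lower the error of $X_0$, so

$$e_0^*\ge\frac1{1+q_2}\ge1-\frac2\kappa.$$

Choose an odd integer $p$ with $3<\rho p\le4$, and take every $P_N$ divisible by $p$. Sample both $S_1$ and $S_2$ at every $p$th tick. Each sensor takes $m=P/p$ samples, and $d/m\to\rho p$. The budgets are therefore met for large $N$.

A discrete Fourier transform of the samples separates the residue classes modulo $m$. If a tone is alone in its class, its coefficients $X_1$ and $X_2$ are observed in independent noises of variance $d/m\le4+o(1)$. Their difference measures $X_0$ in noise of variance at most $9+o(1)$. This lowers the variance of $X_0$ by at least $1/10-o(1)$.

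In $\Xi_\xi$, a given tone is alone with probability $(1-\rho)^{p-1}\ge4^{-\rho p}\ge1/256$. By (19), this strategy satisfies

$$\limsup_{N\to\infty}\mathsf D_0\le1-\frac1{2560}.$$

For $\kappa=10^5$ and $\rho\le10^{-4}$, this contradicts (5). $\square$

## Appendix A. Lemmas

**Lemma 2.** *The system (3) has a unique solution, and the solution is continuous in $\beta$.*

**Proof.** Necessarily $q_i=0$ exactly when $\beta_i=0$. For the other indices write $q_i=\exp(y_i)$. The solutions are then the critical points of

$$\log\det(I+\Lambda Q)+\sum_{i:\,\beta_i>0}\big(\sigma_i^2\exp(y_i)-\beta_iy_i\big).$$

Expansion in principal minors gives $\det(I+\Lambda Q)=\sum_S\det\Lambda_{S,S}\prod_{i\in S}q_i$. Its logarithm is therefore nonnegative and convex in $y$. The remaining sum is strictly convex and coercive. Hence there is exactly one critical point. Continuity follows from uniqueness and the bound $q_i\le\beta_i/\sigma_i^2$. $\square$

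In the next lemma $\tau=\mathrm{Tr}/P$, and $f(y)$ denotes the diagonal matrix with entries $f(y(n))$. The $\xi(n)$ are independent standard Gaussian variables. A step function takes finitely many values and has finitely many jumps.

**Lemma 3.** *There are even functions $g=g_P:\mathbb Z_P\to\mathbb R$, with $g(0)\to\infty$, such that the following holds as $P\to\infty$. For every fixed $L$ and all step functions $f_1,\dots,f_L$,*

$$\tau\big(C_1f_1(g)\cdots C_Lf_L(g)\big)-\mathbb E\,\tau\big(C_1f_1(\xi)\cdots C_Lf_L(\xi)\big)\longrightarrow0,\tag{20}$$

*uniformly over circulant matrices $C_1,\dots,C_L$ of norm at most one.*

**Proof.** Let $r=\lceil\log^2P\rceil$ and $L_0=\lfloor\sqrt{\log P}\rfloor$. For large $P$ there are $h_1,\dots,h_r\in\mathbb Z_P$ with two properties.

- **(a)** For all $n\ne0$, $\ \big|r^{-1}\sum_s\cos(2\pi nh_s/P)\big|\le2/\sqrt{\log P}$.
- **(b)** There is no relation $\sum_sb_sh_s=0$ with integers $b_s$ satisfying $0<\sum_s|b_s|\le L_0$.

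To see this, choose the $h_s$ independently and uniformly, as for the random Cayley graphs of Alon and Roichman [18]. By Hoeffding's inequality, (a) fails with probability at most $2/P$. Property (b) fails with probability at most $(2r+1)^{L_0}L_0/P=o(1)$.

Define

$$g(n)=\sqrt{2/r}\,\sum_{s=1}^r\cos(2\pi nh_s/P).$$

Put $\mathcal H=\{\pm h_1,\dots,\pm h_r\}$ and $U_h=\mathrm{Diag}(\zeta^{nh})$. Then $\mathrm{Diag}(g)=(2r)^{-1/2}\sum_{h\in\mathcal H}U_h$.

*Linear functions.* First let every $f_l$ be the identity function, and expand the first trace in (20). Circulant matrices are diagonal in the Fourier basis, and $U_h$ shifts that basis by $h$. Thus $\tau(C_1U_{u_1}\cdots C_LU_{u_L})$ vanishes unless $\sum u_l=0$. Its modulus is always at most one.

By (b), once $L\le L_0$, a contributing tuple contains each $h_s$ as often as $-h_s$. It is therefore obtained by pairing the $L$ positions and assigning $(h,-h)$ to each pair. The pairing is unique unless two pairs use the same index $s$, and there are only $O_L(r^{L/2-1})$ such tuples.

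Up to $O_L(1/r)$, the first trace in (20) is thus a sum over pairings of averaged traces, where each pair receives an independent uniform $h\in\mathcal H$. On the other hand,

$$\mathbb E\,\xi(n)\xi(n')=\frac1P\sum_{h\in\mathbb Z_P}\zeta^{(n-n')h}.$$

By Wick's formula, the second term in (20) is the same sum with each $h$ uniform on $\mathbb Z_P$. For odd $L$ both terms vanish.

Change the law of $h$ for one pair at a time. With the other pairs fixed, the trace has the form

$$\tau(U_hXU_{-h}Y)=\frac1P\sum_{n,n'}\zeta^{(n-n')h}X_{nn'}Y_{n'n},\qquad\|X\|,\|Y\|\le1.$$

The terms with $n=n'$ do not depend on $h$. By (a) and the Cauchy–Schwarz inequality, the average of the other terms changes by at most $2/\sqrt{\log P}$. This proves (20) for linear functions.

*Polynomials and step functions.* Taking some of the $C_l$ to be the identity gives (20) for polynomials. In particular, all empirical moments of $g$ converge to the Gaussian moments. This implies weak convergence with uniform integrability of every power. So for a step function $f$ and a polynomial $p$,

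$$\frac1P\sum_n|f(g(n))-p(g(n))|^L\longrightarrow\mathbb E\,|f(\xi(0))-p(\xi(0))|^L.$$

Polynomials are dense in every Gaussian Lebesgue space of finite exponent, so the right side can be made arbitrarily small. Hölder's inequality for traces gives, for diagonal matrices $B_l$,

$$|\tau(C_1B_1\cdots C_LB_L)|\le\prod_l\tau(|B_l|^L)^{1/L}.$$

Use it to replace the $f_l$ by polynomials one at a time. For the random term, also apply Hölder's inequality to the expectation. The errors are uniform in the $C_l$, and (20) follows. $\square$

## Appendix B. A Harris Inequality for Determinants

For diagonal matrices the following is Harris's inequality [19], and the proof follows the usual induction. The use of a quadratic form that is convex only along the admissible directions is borrowed from the translation method for composite materials [20].

**Theorem 4.** *Let $Y_1,\dots,Y_n$ be independent real random variables. Let $M$ be a bounded measurable function of them with values in the Hermitian $2\times2$ matrices. If $M$ is nondecreasing in each variable for the order $\preceq$, then*

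$$\mathbb E\det M\ge\det\mathbb EM.$$

**Proof.** The determinant is a real quadratic form on Hermitian $2\times2$ matrices. For $n=1$, let $Y'$ be an independent copy of $Y$. Then

$$\mathbb E\det M-\det\mathbb EM=\tfrac12\,\mathbb E\det\big(M(Y)-M(Y')\big).$$

The difference is either positive or negative semidefinite. In dimension two its determinant is nonnegative in both cases.

For general $n$, apply this to $Y_n$ with the other variables fixed. The average of $M$ over $Y_n$ is still nondecreasing in the remaining variables, so induction completes the proof. $\square$
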